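\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\Cg}{\mathsf C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MC}{MC}

\begin{document}
\title{The Strong-Interference Capacity Region of the Gaussian Multiaccess Channel with One Informed Encoder at All Signal-to-Noise Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian multiaccess channel with an additive Gaussian state that one encoder knows non-causally. In the limit of large state variance, we determine the capacity region for all transmit powers, with degraded message sets and with independent messages. This includes the capacity of the helper problem in that limit. Dirty paper coding with coded time sharing is optimal, and at low equal powers it strictly outperforms the known lattice rate. The converse rests on a sharp entropy inequality, proved with a pair of moment maps. For finite state variance we give an outer bound on weighted sum rates. For each fixed weight whose strong-interference optimizers all have a positive common rate, this bound is exact once the state variance is large enough.
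\end{abstract}

\section{Introduction}

We consider the multiaccess channel (MAC) $Y=X_1+X_2+S+Z$. The state $S$ and the noise $Z$ are Gaussian with variances $Q$ and $N$, and the inputs have powers $P_1$ and $P_2$. Only the second encoder knows the state sequence. Both encoders know a common message, and the first also has a message of its own. Zaidi, Kotagiri, Laneman and Vandendorpe \cite{ZKLV} introduced this model. Its case without a common message is the \emph{helper problem}.

For one user, capacity was found by Gel'fand and Pinsker \cite{GP} and, in the Gaussian case, by Costa \cite{Costa} through dirty paper coding (DPC). Kotagiri and Laneman \cite{KL} gave an inner bound for the MAC with one informed encoder and independent messages. The capacity region is known when the informed encoder has both messages \cite{SSV}. For the present model, the bounds of \cite{ZKLV} meet in strong interference ($Q\to\infty$) as the signal-to-noise ratios tend to infinity. They also give the strong-interference helper capacity if $|P_1-P_2|\ge N$. Philosof, Zamir, Erez and Khisti \cite{PZEK} obtained that capacity with lattices, and left a gap of at most $0.085$ bit for $|P_1-P_2|<N$. Further cases of the helper problem are solved in \cite{SDLKS}. Yang, Liang, Shamai and Poor \cite{YLSP}, building on \cite{PW}, found corner points and the sum capacity for independent messages. They left open whether Gaussian inputs are optimal on the rest of the boundary.

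The obstacle is the entropy of a sum of two arbitrary independent vectors, which enters the converse with a positive sign. A similar term occurs for the Gaussian Z-interference channel \cite{CNNW}, where Liu \cite{Liu} showed that Gaussian laws can be suboptimal at a fixed input power.

In this paper we put a price on the powers, and prove that Gaussian laws are optimal for all the prices needed in strong interference (Theorem~\ref{th:ineq}). This yields the strong-interference capacity region for all $P_1,P_2,N>0$ (Theorem~\ref{th:cap}). For the helper problem with $|P_1-P_2|<N$, we find exactly when the lattice rate of \cite{PZEK} is the strong-interference capacity. When it is not, its concave envelope is not either (Corollary~\ref{cor:helper}). For large finite $Q$, we obtain exact weighted sum capacities in the directions whose strong-interference optimizers have a positive common rate (Theorem~\ref{th:finite}). We do not determine the whole region at finite $Q$.

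The main tool is a two-measure version of the moment maps of Cordero-Erausquin and Klartag \cite{CK}. Its construction combines Santambrogio's variational method \cite{San} with a difference of maximal covariances, as in the Bass functional \cite{BST}. Using the Hessian of a moment map to integrate by parts is an idea of Fathi \cite{Fathi}. The sign of the third-derivative terms that we exploit is familiar from Sobolev estimates for transport maps \cite{Kol}.

\section{Problem Setup}

We rescale so that $N=1$, and assume $P_1,P_2,Q>0$. Logarithms are natural, and $\Cg(x)=\frac12\log(1+x)$. The state and noise sequences are i.i.d., and independent of each other and of the independent uniform messages $M_c,M_1$, whose rates are $R_c,R_1$. The inputs $X_1^n(M_c,M_1)$ and $X_2^n(M_c,S^n)$ satisfy $|X_i^n|^2\le nP_i$. The decoder estimates both messages from $Y^n$. Let $\mc C(Q)$ be the capacity region under average error probability.

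The region $\mc C(Q)$ shrinks as $Q$ grows. Indeed, given a code for a larger variance, the informed encoder and the decoder can both insert a fixed good realization of the extra state. The strong-interference capacity region is $\mc C_\infty=\bigcap_Q\mc C(Q)$. In the model with \emph{independent messages}, $X_1^n$ depends on $M_1$ only.

\begin{definition}
A \emph{phase} is a triple $(p,\sigma,L)$ with $p\ge0$ and $0\le\sigma<L$. With $u=1+\sigma^2$, put
\begin{equation}
r=\tfrac12\log\Big(1+\frac pu\Big),\qquad s=\tfrac12\log\frac{L^2}{u},\qquad q=(L-\sigma)^2 .
\end{equation}
Let $\mc K\subset\R^4$ be the closure of the set of $(r',s',p',q')$ such that some finite mixture of phases has
\[
r'\le\E r,\quad s'\le\E s,\quad p'\ge\E p,\quad q'\ge\E q .
\]
\end{definition}

In a phase, the uninformed encoder uses power $p$, and the informed encoder uses DPC with power $q$ and scale parameter $1-\sigma/L$. We have $r\le\Cg(p)$, with equality for $\sigma=0$, and $s\le\Cg(q)$, with equality for $\sigma(L-\sigma)=1$. For $\lambda,K,\tau>0$ define
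\begin{equation}
\ell(r,s,p,q)=r+\lambda s-\frac{p}{2K}-\frac{\lambda q}{2\tau},\qquad V(\lambda,K,\tau)=\sup_{\text{phases}}\ell .
\end{equation}

We use two known inner bounds. Let $U_1$ be independent of $S$, let $X_1$ be generated from $U_1$, and let $(U_2,X_2)$ be generated from $(U_1,S)$. Put
\begin{align*}
I_0&=I(U_2;Y|U_1,X_1)-I(U_2;S|U_1), & I_1&=I(X_1;Y|U_1,U_2),\\
I_2&=I(X_1,U_2;Y|U_1)-I(U_2;S|U_1), & I_3&=I(X_1,U_1,U_2;Y)-I(U_2;S|U_1).
\end{align*}
If $I_0>0$, all pairs with $R_1<\min\{I_1,I_2\}$ and $R_c+R_1<I_3$ are achievable \cite[Theorem 1]{ZKLV}. With independent messages and a finite time-sharing variable $U_1$, all pairs with $R_c<I_0$, $R_1<I_1$ and $R_c+R_1<I_2$ are achievable \cite[Theorem 1]{KL}. As usual, discretization extends these bounds to Gaussian channels with power constraints and to blocks of channel uses.

\section{An Entropy Inequality}

A random vector $X$ is called sub-Gaussian if $\E e^{a|X|^2}<\infty$ for some $a>0$.

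\begin{theorem}\label{th:ineq}
Let $\lambda,K>0$ and $\tau\ge1$. Let $T,B,X$ be sub-Gaussian vectors in $\R^n$ with $h(T)$ finite, and let $Z\sim\mc N(0,I)$. Suppose that $(T,B)$, $X$ and $Z$ are independent. Then $W=B+Z$ and $Y=W+X$ satisfy
\begin{equation}\label{eq:main}
h(Y)-h(W)+\lambda\big[h(T)-h(W)\big]-\frac{\E|X|^2}{2K}-\frac{\lambda\,\E|T-B|^2}{2\tau}\le nV(\lambda,K,\tau).
\end{equation}
\end{theorem}

\begin{remark}
The constant is sharp: take $T\sim\mc N(0,L^2I)$, $B=\sigma T/L$ and $X\sim\mc N(0,pI)$. Two different phases can attain $V$ at the same time, so the proof must be tight for both. We will construct a positive definite matrix field $H(w)$ that measures, at each point and in each direction, how much $X$ spreads $W$. All multipliers in the proof are then chosen as functions of $H$.
\end{remark}

\subsection{The Scalar Problem}\label{sec:scalar}

For fixed $\sigma$, the best choices in $\ell$ are $p=(K-u)^+$ and $L(L-\sigma)=\tau$. With these choices, put $m=\sigma/L$ and $c=\tau m$. Then $L^2=\tau/(1-m)$, $u=\sigma L+1-c$, and
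\begin{equation}\label{eq:deriv}
2\frac{d\ell}{du}=\frac1{\max\{K,u\}}-\frac1u+\frac{\lambda(1-c)}{u\,\sigma L}.
\end{equation}
The derivative is positive near $\sigma=0$, and $\ell\to0$ as $\sigma\to\infty$. A zero of \eqref{eq:deriv} is one of two kinds.
\begin{itemize}
\item A \emph{silent} stationary phase has $p=0$ and $c=1$. It requires $\tau>1$, and has $r=0$, $s=\frac12\log\tau$ and value
\[
V_0:=\frac\lambda2\Big(\log\tau-1+\frac1\tau\Big).
\]
\item An \emph{active} stationary phase has $p>0$, $c<1$ and
\begin{equation}\label{eq:stat}
\eta:=1-\frac uK=\frac{\lambda(1-c)}{\sigma L}\in(0,1).
\end{equation}
\end{itemize}
For every $\tau\ge1$, the supremum of $\ell$ over phases with $p=0$ is $V_0\ge0$. We write $\psi(x)=-\log(1-x)-x$ and $\gamma=\sqrt{\lambda/\tau}$.

The next lemma supplies the multipliers.

\begin{lemma}\label{lem:curve}
Let $\tau\ge1$, and suppose that an active stationary phase has value $\ell_*\ge V_0$. For every $\epsilon>0$ there are $C^1$ functions $\beta,g$ on $(0,\infty)$ and constants $C<\infty$, $\delta\in(0,1)$ such that
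\begin{equation}\label{eq:bg}
0<\beta\le\frac C{1+x},\quad -\beta'\ge\frac1{C(1+x)^2},\quad 0\le g\le C,\quad (g')^2\le-2(1-\delta)\beta',
\end{equation}
and, for all $x>0$,
\begin{equation}\label{eq:Pi}
\Pi:=\beta-\frac x{2K}-1-\log\Big(\beta+\frac x{2K}\Big)+x\beta+\frac\lambda2\log\Big(1+\frac{g^2}{2x\beta}\Big)+\frac{g^2}2-\gamma g\;\le\;\ell_*-V_0+\epsilon .
\end{equation}
\end{lemma}

\textbf{Proof:} \emph{Step 1: constants.} For the given phase put
\[
z=1-\eta,\qquad G=\frac{\lambda(1-c)^2}{\tau},\qquad \theta=\frac G{u\eta}.
\]
From \eqref{eq:stat} and $u=\sigma L+1-c$ we obtain
\begin{equation}\label{eq:ids}
1+\theta=\frac{L^2}{\tau u},\qquad \frac{\lambda\theta}{1+\theta}=\eta\sigma^2,\qquad \gamma\sqrt G=G+\eta\sigma^2 .
\end{equation}
Since $\tau\ge1$, we have $\tau u/L^2=\tau m^2+1-m\ge\frac34$ and $G=\eta m(1-c)/(1-m)\le\eta$. Thus
\begin{equation}\label{eq:crude}
\theta\le\tfrac13,\qquad G\le\eta .
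\end{equation}

\emph{Step 2: the functions.} Let $y_0=\max\{\eta,\frac12\}$. For a parameter $y\ge0$, put $\bar y=\min\{y,y_0\}$ and
\[
\Sigma=\sqrt{(1-y)^2+z\bar y},\quad x=K(\Sigma-1+y),\quad \beta=\frac{\Sigma+1-y}2,\quad g=\frac{\sqrt G}{\eta}\,\bar y .
\]
A dot denotes $d/dy$. We have $|\dot\Sigma|<1$, and $\dot\Sigma$ stays away from $-1$. So $y\mapsto x$ is a bi-Lipschitz bijection of $[0,\infty)$, and $\beta$ is decreasing. Also $\beta+x/2K=\Sigma$, $\beta-x/2K=1-y$ and $x\beta=u\bar y/2$. Hence
\[
\Pi(y)=-y-\log\Sigma+\frac{u\bar y}2+\frac\lambda2\log\Big(1+\frac{\theta\bar y}\eta\Big)+\frac{G\bar y^2}{2\eta^2}-(G+\eta\sigma^2)\frac{\bar y}\eta .
\]
In particular $\Pi(0)=0$ and, by \eqref{eq:ids},
\[
2\Pi(\eta)=\psi(\eta)+\lambda\log(1+\theta)-\frac{\lambda(1-c)}{\tau}=2(\ell_*-V_0)\ge0 .
\]
For $y<y_0$, differentiation and \eqref{eq:ids} give
\begin{equation}\label{eq:k}
\dot\Pi=(\eta-y)k(y),\qquad k(y)=\frac{1+y}{2\Sigma^2}+\frac{\sigma^2\theta}{2(\eta+\theta y)}-\frac G{\eta^2}.
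\end{equation}

\emph{Step 3: two estimates.} We claim that
\begin{equation}\label{eq:fine}
G\le2\eta^2,\qquad \theta<\eta(3+\eta)/4 .
\end{equation}
For $\eta>\frac12$ this follows from \eqref{eq:crude}. Let $\eta\le\frac12$. Integrate \eqref{eq:k} over $[0,\eta]$, bounding the middle term of $k$ by its value at $0$. This gives
\[
0\le\Pi(\eta)\le\tfrac12\psi(\eta)-\tfrac14G(1+1/u).
\]
Therefore $G\le2\psi(\eta)$ and, as $u\ge1$, $\theta\le\psi(\eta)/\eta$. Now \eqref{eq:fine} follows from $\psi(\eta)\le\eta^2(\frac12+\frac23\eta)$.

\emph{Step 4: $\Pi$ is largest at $y=\eta$.} For $y<y_0$,
\[
2\dot k=\frac{2+\eta-2y-y^2}{\Sigma^4}-\frac{\sigma^2\theta^2}{(\eta+\theta y)^2}.
\]
The second fraction is at most $(\sigma/u)^2(G/\eta^2)^2\le1$. The first is at least $1$, for the following reasons. If $y\le\eta$, its numerator is at least $(1-y)(2+y)$, and $\Sigma^2\le1-y$. If $\eta<y\le\frac12$, its numerator is at least $1-y+y^2\ge\Sigma^2\ge\Sigma^4$.

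So $k$ is nondecreasing, and $\Pi(\eta)\ge0$ forces $k(\eta)\ge0$. By \eqref{eq:k}, the maximum of $\Pi$ on $[0,\eta]$ is at an endpoint, and $\Pi$ is nonincreasing on $[\eta,y_0]$. For $y>y_0$ we have $\dot\Pi=(y(1-y)-zy_0)/\Sigma^2\le0$. Hence $\Pi\le\Pi(\eta)$ everywhere.

\emph{Step 5: the bounds \eqref{eq:bg}.} For $y<y_0$ we have $\Sigma\le1$, so \eqref{eq:fine} gives
\[
-2\dot\beta\dot x=K(1-\dot\Sigma^2)=\frac{u(3+\eta)}{4\Sigma^2}\ge\frac{u(3+\eta)}4>\frac{u\theta}\eta=\dot g^2 .
\]
For $y>y_0$, $g$ is constant and $\beta=uy_0/2x$. Thus \eqref{eq:bg} holds away from the corner at $y_0$.

To remove the corner, replace $\beta(x)$ and $g(x)$ by the averages of $\beta(tx)$ and $g(tx)$ over $t\in[1,1+\epsilon']$. For small $\epsilon'$ this preserves \eqref{eq:bg}, with new constants. Since $x\beta'/\beta$ and $xg'/g$ are bounded, both functions change by a factor $1+O(\epsilon')$. So $\Pi$ changes by $O(\epsilon')$, uniformly in $x$. \hfill$\blacksquare$

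\subsection{A Pair of Moment Maps}

We use the following form of Caffarelli's regularity theorem \cite[Corollary 5]{CF}. If two probability densities on $\R^n$ are positive and locally $C^{j,a}$, with $j\ge0$ and $0<a<1$, then the Brenier map between them is a locally $C^{j+1,a}$ diffeomorphism of $\R^n$.

\begin{lemma}\label{lem:moment}
Let $W,Y$ be as in Theorem~\ref{th:ineq}, with $\E X=0$. For each $\varepsilon\in(0,1)$ there are a square-integrable random vector $A$ and smooth convex functions $\varphi,\tilde\varphi$ with the following properties. Their gradients are diffeomorphisms of $\R^n$, $\nabla\varphi(A)\sim W$ and $\nabla\tilde\varphi(A)\sim Y$. The density of $A$ is $e^{-\Phi}$, where
\[
\Phi(a)=\tilde\varphi(a)-\varphi(a)+\varepsilon|a|^2/2 .
\]
Moreover, $\varepsilon^2\E|A|^2\to0$ as $\varepsilon\to0$.
\end{lemma}

\textbf{Proof:} Let $\MC(A,W)$ be the maximum of $\E\langle A,W\rangle$ over couplings. Over laws with finite second moment, we minimize
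\[
\mc F(A)=\MC(A,Y)-\MC(A,W)+\frac\varepsilon2\E|A|^2-h(A).
\]
Adding an independent $X$ to a coupling of $A$ and $W$ shows that $\MC(A,Y)\ge\MC(A,W)$. Hence
\begin{equation}\label{eq:coerc}
\frac\varepsilon4\E|A|^2\le\mc F(A)+\frac n2\log\frac{4\pi}\varepsilon .
\end{equation}
Along a weakly convergent sequence with bounded second moments, $-h$ and the second moment are lower semicontinuous. Both $\MC$ terms converge, as one sees by truncating $W$ and $Y$. So a minimizer $A$ exists; let $f$ be its density. Comparison with $\mc N(0,I)$ bounds $\min\mc F$ from above uniformly in $\varepsilon$, so \eqref{eq:coerc} gives the last assertion.

Suppose that $f$ vanishes on a bounded set $E$ of positive measure. Let $A_t$ have law $(1-t)f+t\,\mathrm{Unif}(E)$. Then $h(A_t)=h(A)+t\log(1/t)+O(t)$, and mixing couplings gives $\MC(A_t,W)\ge\MC(A,W)-O(t)$. In an optimal coupling of $A_t$ and $Y$, replace $A_t$ by an independent copy of $A$ on the event $\{A_t\in E\}$. Since $Y$ is sub-Gaussian, this shows that
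\[
\MC(A_t,Y)\le\MC(A,Y)+O\big(t\sqrt{\log(1/t)}\big).
\]
So $\mc F(A_t)<\mc F(A)$ for small $t$, a contradiction. Thus $f>0$ almost everywhere. The Brenier potentials $\varphi,\tilde\varphi$ from $A$ to $W,Y$ are therefore finite on $\R^n$ and locally Lipschitz.

Now let $A_t=A+t\xi(A)$, where $\xi$ is a smooth compactly supported vector field. The coupling $(A_t,\nabla\varphi(A))$, and Young's inequality for $\tilde\varphi$, give respectively
\begin{align*}
\MC(A_t,W)&\ge\MC(A,W)+t\,\E\langle\xi(A),\nabla\varphi(A)\rangle,\\
\MC(A_t,Y)&\le\MC(A,Y)+\E[\tilde\varphi(A_t)-\tilde\varphi(A)].
\end{align*}
Also $h(A_t)=h(A)+t\,\E\operatorname{div}\xi(A)+o(t)$. Minimality for both signs of $t$ yields $\E\operatorname{div}\xi=\E\langle\xi,\nabla\Phi\rangle$. So $\nabla f=-f\nabla\Phi$ weakly, and $f=e^{-\Phi}$ after adding a constant to $\varphi$.

In particular, $f$ is positive and locally Lipschitz. The densities of $W$ and $Y$ are smooth and positive. The regularity theorem makes $\varphi$ and $\tilde\varphi$, and hence $f$, locally $C^{2,a}$. Iteration gives smoothness. \hfill$\blacksquare$

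\subsection{Proof of Theorem~\ref{th:ineq}}\label{sec:proof}

We prove \eqref{eq:main} with $V$ replaced by the value $\ell_*$ of any active stationary phase with $\ell_*\ge V_0$. This suffices. If $V>V_0$, such a phase attains $V$. If $V=V_0$, note that the left side of \eqref{eq:main} is nondecreasing in $K$, and that $V$ is continuous, nondecreasing and unbounded in $K$. Apply the first case with a larger $K$, and let it decrease to the largest value at which $V=V_0$.

We may assume $\E X=0$. Fix $\beta,g$ from Lemma~\ref{lem:curve} and $A,\varphi,\tilde\varphi$ from Lemma~\ref{lem:moment}.

\emph{Step 1: integration by parts.} Let $f_W$ be the density of $W$, and put $\rho=-\nabla\log f_W$ and $J=\nabla\rho$. Let $D=T-B$ and $\mu(w)=\E[D|W=w]$. Differentiating the posterior of $(T,B)$ gives
\begin{equation}\label{eq:post}
J(w)=I-\Cov(B|W=w),\qquad \nabla\mu(w)=\Cov(D,B|W=w).
\end{equation}
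For symmetric $C^1$ matrix fields $F,F'$ define
\[
(\mc DF)_i=\sum_j(F_{ij}\rho_j-\partial_jF_{ij}),\qquad [F,F']=\sum_{i,j,k}\partial_kF_{ij}\,\partial_jF'_{ik}.
\]
Functions of $w$ inside an expectation are evaluated at $W$. If $F$ has compact support, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\langle\mc DF,\xi\rangle=\E\tr(F\nabla\xi),\qquad
\E\langle\mc DF,\mc DF'\rangle=\E\tr(FJF')+\E[F,F'].
\end{equation}
The second identity follows from the first for smooth $F'$, and then for $C^1$ fields by approximation. Since $\rho,\mu\in L^2$ and $J,\nabla\mu\in L^1$, we also have $\E\langle\rho,\mu\rangle=\E\tr\nabla\mu$ and $\E|\rho|^2=\E\tr J$.

Let $\chi(w)=\chi_0(w/R)$, where $\chi_0$ is smooth, compactly supported, $[0,1]$-valued and equal to $1$ near the origin.

\emph{Step 2: the term $h(Y)-h(W)$.} Put $\hat\varphi=\tilde\varphi+\varepsilon|a|^2/2$, so that $\Phi=\hat\varphi-\varphi$. Through $w=\nabla\varphi(a)$, regard
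\[
H=\nabla^2\varphi(a),\qquad \hat H=\nabla^2\hat\varphi(a),\qquad d=\nabla\Phi(a)
\]
as functions of $w$. Then $\nabla d=(\hat H-H)H^{-1}$. For a test function $\phi(w)$, integration by parts in $a$ gives $\E[H\nabla\phi]=\E[\phi\,d]$. That is, $d=\mc DH$.

The same integration by parts, with cutoffs, gives $\E\tr H=\E\langle\nabla\varphi,\nabla\Phi\rangle$ and $\E\tr\hat H=\E\langle\nabla\hat\varphi,\nabla\Phi\rangle$. It is justified because the gradients are in $L^2$ and the Hessians are positive. Adding, and using Lemma~\ref{lem:moment},
\begin{equation}\label{eq:power}
\E\tr(H+\hat H)=\E|\nabla\tilde\varphi(A)+\varepsilon A|^2-\E|W|^2\longrightarrow\E|X|^2\qquad(\varepsilon\to0).
\end{equation}

From now on $\beta$ and $g$ also denote the matrices $\beta(H)$ and $g(H)$. Put $\Sigma=\beta+H/2K$. By change of variables, $h(Y)-h(W)\le\E\log\det(H^{-1}\hat H)$. The matrices $\Sigma H^{-1}$ and $\hat H$ are symmetric and positive definite, so
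\begin{align*}
\log\det(H^{-1}\hat H)&\le-\log\det\Sigma-n+\tr(\Sigma H^{-1}\hat H)\\
&=-\log\det\Sigma-n+\tr\beta+\tr(\beta\nabla d)+\frac{\tr\hat H}{2K}.
\end{align*}
Since $\tr(\beta\nabla d)\ge-\tr\beta\ge-Cn$, Fatou's lemma gives
\begin{equation}\label{eq:X}
h(Y)-h(W)-\frac{\E\tr(H+\hat H)}{2K}\le\E\tr\Big(\beta-\frac H{2K}-I-\log\Sigma\Big)+\liminf_{R\to\infty}\E\chi^2\tr(\beta\nabla d).
\end{equation}
By \eqref{eq:ibp} and $d=\mc DH$,
\begin{equation}\label{eq:X2}
\E\chi^2\tr(\beta\nabla d)=\E\chi^2\tr(H\beta J)+\E[\chi^2\beta,H].
\end{equation}

\emph{Step 3: the term $h(T)-h(W)$.} Since $h(W|T)\ge h(Z)$,
\begin{equation}\label{eq:TW}
h(T)-h(W)\le h(T|W)-h(Z)\le\tfrac12\E\log\det\Cov(T|W).
\end{equation}
Let $F=\gamma I-\chi g$. We have $\E|D|^2=\E\tr\Cov(D|W)+\E|\mu|^2$ and $\gamma^2|\mu|^2\ge2\gamma\langle\mu,\mc DF\rangle-|\mc DF|^2$. By Step 1,
\begin{align}
\lambda[h(T)-h(W)]-\frac{\gamma^2}2\E|D|^2\le\E\Big\{&\frac\lambda2\log\det\Cov(T|W)-\frac{\gamma^2}2\tr\Cov(D|W)\nonumber\\
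&-\gamma\tr\big(F\Cov(D,B|W)\big)+\frac12\tr(F^2J)+\frac12[\chi g,\chi g]\Big\}.\label{eq:T}
\end{align}
We add \eqref{eq:X2} and \eqref{eq:T}, and bound the integrand at a fixed $w$. Use an orthonormal basis in which $H(w)=\operatorname{diag}(x_1,\dots,x_n)$, and write $\beta_i=\beta(x_i)$, $g_i=g(x_i)$ and $F_i=\gamma-\chi g_i$.

\emph{Step 4: the terms without brackets.} All variances here are conditional on $W=w$. By Hadamard's inequality and \eqref{eq:post}, these terms add up to at most
\[
\sum_i\Big\{\frac\lambda2\log\Var T_i-\frac{\Omega_i}2+\frac{F_i^2}2+\chi^2x_i\beta_i\Big\},\qquad
\Omega_i=\Var(\gamma D_i+F_iB_i)+2\chi^2x_i\beta_i\Var B_i .
\]
Since $\gamma T_i=(\gamma D_i+F_iB_i)+\chi g_iB_i$, the Cauchy--Schwarz inequality gives
\[
\gamma^2\Var T_i\le\Big(1+\frac{g_i^2}{2x_i\beta_i}\Big)\Omega_i .
\]
Moreover $\lambda\log(\Omega_i/\gamma^2)-\Omega_i\le\lambda(\log\tau-1)$. Now include the trace term from \eqref{eq:X}, and recall that $g$ and $x\beta$ are bounded. By \eqref{eq:Pi}, the total is at most
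\begin{equation}\label{eq:pot}
\sum_i\big(\Pi|_{x=x_i}+V_0\big)+C'(1-\chi)\le n(\ell_*+\epsilon)+C'(1-\chi).
\end{equation}
Here and below $C'$ denotes constants independent of $w$ and $R$.

\emph{Step 5: the brackets.} Let $\beta^{[ij]}$ and $g^{[ij]}$ be the divided differences of $\beta$ and $g$ at $x_i,x_j$, read as derivatives when $x_i=x_j$. The derivative of a matrix function is $\partial_k(\beta(H))_{ij}=\beta^{[ij]}\partial_kH_{ij}$, and likewise for $g$. By \eqref{eq:bg} and Jensen's inequality,
\begin{equation}\label{eq:dd}
(g^{[ij]})^2\le-2(1-\delta)\beta^{[ij]},\qquad -\beta^{[ij]}\ge\frac1{C(1+x_i)(1+x_j)}.
\end{equation}
The key fact is that $H^{-1}$ is the Hessian of the Legendre transform $\varphi^*$. Hence $\partial_kH_{ij}=-x_ix_j\,\partial_{ijk}\varphi^*$, and
\[
\omega_{ijk}:=\partial_kH_{ij}\,\partial_jH_{ik}=x_i^2x_jx_k(\partial_{ijk}\varphi^*)^2
\]
is nonnegative and symmetric in $j,k$. Therefore
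\begin{align*}
[\beta,H]+\tfrac12[g,g]&=\sum_{i,j,k}\omega_{ijk}\big(\beta^{[ij]}+\tfrac12g^{[ij]}g^{[ik]}\big)
\le\sum_{i,j,k}\omega_{ijk}\big(\beta^{[ij]}+\tfrac12(g^{[ij]})^2\big)\\
&\le-\delta\sum_{i,k}|\beta^{[ik]}|\,(\partial_iH_{ik})^2 .
\end{align*}
In the last step we used \eqref{eq:dd} and kept only the terms $\omega_{kii}$. By the product rule,
\[
[\chi^2\beta,H]+\tfrac12[\chi g,\chi g]=\chi^2\big([\beta,H]+\tfrac12[g,g]\big)
+\chi\sum_{i,k}\partial_k\chi\,(2\beta_i+g_ig^{[ik]})\,\partial_iH_{ik}+\tfrac12|g\nabla\chi|^2 .
\]
By \eqref{eq:bg} and \eqref{eq:dd}, $(2\beta_i+g_ig^{[ik]})^2\le C'(1+x_k)|\beta^{[ik]}|$. Completing the square in $\chi\,\partial_iH_{ik}$ gives
\begin{equation}\label{eq:br}
[\chi^2\beta,H]+\tfrac12[\chi g,\chi g]\le C'|\nabla\chi|^2(1+\tr H).
\end{equation}
The expectation of the right side is $O(R^{-2})$, because $\E\tr H<\infty$.

Combine \eqref{eq:X}, \eqref{eq:X2}, \eqref{eq:T}, \eqref{eq:pot} and \eqref{eq:br}, and let $R\to\infty$. Then let $\varepsilon\to0$ using \eqref{eq:power}, and finally let $\epsilon\to0$. \hfill$\blacksquare$

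\section{The Gaussian MAC}

\subsection{Capacity Region in Strong Interference}\label{sec:cap}

\begin{theorem}\label{th:cap}
For all $P_1,P_2>0$, with degraded message sets or with independent messages,
\begin{equation}\label{eq:region}
\mc C_\infty=\big\{(R_c,R_1)\in[0,\infty)^2:\ (R_1,R_c+R_1,P_1,P_2)\in\mc K\big\}.
\end{equation}
Every point of the outer boundary with $R_1<\Cg(P_1)$ and $R_c+R_1<\Cg(P_2)$ is attained with at most two phases. If two are needed, the uninformed encoder is silent in one of them.
\end{theorem}

Theorem~\ref{th:ineq} covers only $\tau\ge1$. The following lemma shows that no other prices are needed.

\begin{lemma}\label{lem:dual}
Let $\mathbf z=(r_0,s_0,P_1,P_2)$ be a boundary point of $\mc K$ with $0\le r_0\le s_0$.
\begin{itemize}
\item[(a)] If $r_0<\Cg(P_1)$ and $s_0<\Cg(P_2)$, then $\ell(\mathbf z)=V$ for some $\lambda,K,\tau>0$.
\item[(b)] Whenever $\ell(\mathbf z)=V$, we have $\tau>1$, and $\mathbf z$ is a mixture of phases attaining $V$. At most one silent and one active phase attain $V$.
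\end{itemize}
\end{lemma}

\textbf{Proof:} (a) Since $\mc K$ is convex and monotone, some nonzero functional $a_1r+a_2s-a_3p-a_4q$ with all $a_i\ge0$ is maximal at $\mathbf z$. The coefficients $a_1,a_2$ are not both zero, since the powers can be lowered. There are phases with powers $(P_1,P_2)$ and $r=\Cg(P_1)$, and others with $s=\Cg(P_2)$. Comparison with them excludes $a_2=0$ and $a_1=0$. Finiteness of the maximum then requires $a_3,a_4>0$. Divide by $a_1$.

(b) The bounds $0\le r\le\Cg(p)$ and $s\le\Cg(q)$ imply
\[
|r|+|s|+p+q\le C(1+V-\ell)
\]
on all phases, for some constant $C$. So mixtures with $\E\ell\to V$ concentrate on the maximizers, and the remaining phases contribute $o(1)$ to the means. The maximizers are stationary phases and possibly the limit $(0,0,0,0)$ at $\sigma=\infty$. Since all coefficients of $\ell$ are nonzero, $\mathbf z$ is a mixture of maximizers.

Suppose that $\tau\le1$. There is then no silent stationary phase. Since $P_1>0$ and $s_0\ge r_0$, some active maximizer has $s\ge r$, that is, $L^2\ge K$. For this phase put $\zeta=1-u/L^2$. From $u/L^2=m^2+(1-m)/\tau$ and \eqref{eq:stat},
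\[
\eta\le\zeta\le m(1-m)\le\tfrac14,\qquad \lambda=\frac{\eta m}{1-\zeta-m}\le\frac{\eta m}{(1-m)^2}.
\]
As $\psi(x)\le\frac23x^2$ on $[0,\frac14]$, it follows that
\[
2\ell=\psi(\eta)+\lambda\psi(\zeta)-\eta m\le\eta m\big[\tfrac23(1-m+m^2)-1\big]<0 .
\]
This contradicts $V\ge0$. Hence $\tau>1$. Then $V\ge V_0>0$, so the limit $\sigma=\infty$ is not a maximizer.

The silent phase is fixed by $c=1$. For $u<K$, the derivative \eqref{eq:deriv} equals $1/K-\nu$, where $\nu=(1+\lambda)/u-\lambda/(\sigma L)$. We have
\[
u^2\frac{d\nu}{du}=\frac\lambda{m(2-m)}\Big(1+\frac{(1-\tau m)(1-m)}{\tau m}\Big)^2-1-\lambda ,
\]
which decreases in $m$ while $c<1$. So $1/K-\nu$ passes from positive to negative at most once in this range. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{th:cap}:} \emph{Achievability.} Given a phase and a number $t>L$, decompose
\[
tS/\sqrt Q=U_2+T'
\]
into independent centered Gaussians with variances $t^2-L^2$ and $L^2$. Put $B=U_2+\sigma T'/L$ and $X_2=B-S$, and let $X_1\sim\mc N(0,p)$ be independent. Then $I(U_2;S)=\log(t/L)$ and
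\begin{equation}\label{eq:test}
I_1=r,\qquad I_0=s+\frac12\log\frac{t^2-L^2+u}{t^2},\qquad I_2=s+\frac12\log\frac{t^2-L^2+u+p}{t^2}.
\end{equation}
For $t=\sqrt Q$ the power of $X_2$ is $q$.

Take a finite mixture that meets the power constraints and has $\E s>0$, and let $U_1$ be the index of the phase. Then $I_1=\E r$ and $I_3\ge I_2$. As $Q\to\infty$, both $I_0$ and $I_2$ tend to $\E s$. So both inner bounds contain every pair with $R_1<\E r$ and $R_c+R_1<\E s$, for all large $Q$. Since $(0,0,P_1,P_2)$ is interior to $\mc K$, such pairs are dense in the right side of \eqref{eq:region}.

\emph{Converse.} It suffices to treat degraded message sets. Given a code, put $T=S^n$, $B=S^n+X_2^n$, $X=X_1^n$ and $W=B+Z^n$. Conditionally on each value of $M_c$, the hypotheses of Theorem~\ref{th:ineq} hold. Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_1\le h(Y^n|M_c)-h(W|M_c)+o(n),\qquad n(R_c+R_1)\le h(Y^n)-h(W|M_c)+o(n).
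\end{equation}
Also $h(Y^n)\le h(S^n)+n\Delta_Q$, where
\[
\Delta_Q=\frac12\log\frac{(\sqrt Q+\sqrt{P_1}+\sqrt{P_2})^2+1}{Q}\longrightarrow0\qquad(Q\to\infty).
\]
Let $(R_c,R_1)\in\mc C_\infty$, and put $\mathbf z_a=(aR_1,a(R_c+R_1),P_1,P_2)$. Averaging \eqref{eq:main} over $M_c$ and letting $n$, then $Q$, tend to infinity gives
\begin{equation}\label{eq:conv}
\ell(\mathbf z_1)\le V(\lambda,K,\tau)\qquad\text{for all }\lambda,K>0,\ \tau\ge1 .
\end{equation}
Revealing $B$ to the decoder gives $R_1\le\Cg(P_1)$. The first inequality in \eqref{eq:TW}, with $h(T|W)\le h(T-W)$, gives $R_c+R_1\le\Cg(P_2)$.

Suppose that $\mathbf z_1\notin\mc K$. Then $\mathbf z_a$ is a boundary point of $\mc K$ for some $a\in(0,1)$. Lemma~\ref{lem:dual} gives prices with $\tau>1$ and $V=\ell(\mathbf z_a)<\ell(\mathbf z_1)$, which contradicts \eqref{eq:conv}. This proves \eqref{eq:region}. The statement on two phases is Lemma~\ref{lem:dual}. \hfill$\blacksquare$

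\subsection{Finite State Variance}

For $b_1\in[0,P_1]$, $b_2\ge0$ and $t_0\in\R$, put
\[
p_0=P_1-b_1,\qquad q_0=P_2-b_2-(t_0-\sqrt Q)^2,\qquad v=(\sqrt{b_1}+\sqrt{b_2})^2+t_0^2+q_0+p_0+1 .
\]
Let $t$ be the positive root of $t(t-t_0)=\tau$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda(Q)=\max_{b_1,b_2,t_0:\ q_0\ge0}\ \inf_{K>0,\ \tau\ge1}\Big\{V(\lambda,K,\tau)+\frac{p_0}{2K}+\frac{\lambda\,[q_0+(t-t_0)^2]}{2\tau}+\frac\lambda2\log\frac v{t^2}\Big\}.
\end{equation}

\begin{theorem}\label{th:finite}
Consider degraded message sets, and fix $P_1,P_2,\lambda>0$. For every $Q$,
\begin{equation}\label{eq:finite}
\max_{\mc C(Q)}\ \{R_1+\lambda(R_c+R_1)\}\le\Gamma_\lambda(Q).
\end{equation}
Suppose that every maximizer of $R_1+\lambda(R_c+R_1)$ over $\mc C_\infty$ has $R_c>0$. Then \eqref{eq:finite} is an equality for all $Q\ge Q_0(P_1,P_2,\lambda)$.
\end{theorem}

\textbf{Proof:} \emph{Outer bound.} Given a code, let $\bar X_i=\E[X_i^n|M_c]$ and $b_i=\E|\bar X_i|^2/n$. Put
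\[
X=X_1^n-\bar X_1,\qquad B=S^n+X_2^n-\bar X_2,\qquad t_0=\frac{\E\langle B,S^n\rangle}{n\sqrt Q},\qquad T=\frac{tS^n}{\sqrt Q}.
\]
By orthogonality, $\E|X|^2\le np_0$, $\E|T-B|^2\le n[q_0+(t-t_0)^2]$, $q_0\ge0$ and $\E|Y^n|^2\le nv$. Thus $h(Y^n)\le h(T)+\frac n2\log(v/t^2)$. Now \eqref{eq:fano} and Theorem~\ref{th:ineq} give \eqref{eq:finite}.

\emph{The limiting problem.} Let $\Gamma_\infty$ be the maximum over $\mc C_\infty$. By hypothesis the constraint $R_c\ge0$ is inactive. By convexity, $\Gamma_\infty$ is then the maximum of $r+\lambda s$ over $(r,s,P_1,P_2)\in\mc K$, and every maximizer has $s>r\ge0$. Lagrange duality gives
\begin{equation}\label{eq:limdual}
\Gamma_\infty=\min_{K,\tau>0}\Big\{V+\frac{P_1}{2K}+\frac{\lambda P_2}{2\tau}\Big\}.
\end{equation}
By Lemma~\ref{lem:dual}(b), every minimizer $(K_*,\tau_*)$ has $\tau_*>1$.

\emph{The optimizers in \eqref{eq:Gamma}.} Let $Q\to\infty$, and let $(b_1,b_2,t_0)$ attain the maximum. Uniformly for bounded $\tau$, we have $t-t_0\to0$ and $v/t^2\to1$. Inserting $(K_*,\tau_*)$ gives
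\[
\Gamma_\infty\le\Gamma_\lambda(Q)\le\Gamma_\infty-\frac{P_1-p_0}{2K_*}-\frac{\lambda(P_2-q_0)}{2\tau_*}+o(1).
\]
Hence $(p_0,q_0)\to(P_1,P_2)$.

Since $V\ge V_0$, the expression in braces in \eqref{eq:Gamma} is at least $\frac\lambda2[\log(\tau t_0^2/(t_0+\sqrt\tau)^2)-1]$. So only bounded $\tau$ matter for large $Q$. The expression also diverges as $K\to0$ or $K\to\infty$. The infimum is therefore attained in a fixed compact set, and its minimizers accumulate only at minimizers of \eqref{eq:limdual}. In particular, for large $Q$ they have $\tau$ bounded away from $1$.

As a function of $(1/2K,\lambda/2\tau)$, $V$ is convex. Its subgradients are the vectors $-(\E p,\E q)$ of mixtures of maximizing phases. The partial derivative in $t$ of the expression in braces vanishes, because $t(t-t_0)=\tau$. The first-order condition at the minimizer thus gives a mixture of at most two maximizing phases with
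\[
\E p=p_0,\qquad \E q=q_0+(t-t_0)^2,\qquad \Gamma_\lambda(Q)=\E r+\lambda\Big(\E s+\frac12\log\frac v{t^2}\Big).
\]
These phases have $c\le1$, so $L^2\le\tau^2/(\tau-1)$ stays bounded and $L<t$. The pairs $(\E r,\E s)$ accumulate only at maximizers of the limiting problem. So $\E s-\E r$ stays bounded away from zero.

\emph{Achievability.} We apply the inner bound of \cite{ZKLV} to blocks of length $k$. Let $U_1=(O,U_0)$, where $O$ is a uniformly random orthogonal matrix and $U_0\sim\mc N(0,I_k)$ is independent of it. In the basis given by $O$, divide the coordinates between the phases in the proportions of the mixture, and use the test channels of \eqref{eq:test}. Add $\sqrt{b_i}\,U_0$ to input $i$. Rounding the proportions changes powers and rates by $O(1/k)$, which is harmless by concavity in the powers.

In each phase, $\E[B\cdot tS/\sqrt Q]=t^2-L^2+\sigma L=tt_0$. So $B$ has average power $q_0+t_0^2$, the input powers are $P_1$ and $P_2$, and the output power is $v$. By \eqref{eq:test}, for large $Q$ we have $I_0>0$ and $I_2>I_1=k\,\E r$. Also
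\[
I_3=k\,\E s+h(Y^k)-\frac k2\log(2\pi et^2).
\]
The law of $Y^k$ is rotation invariant, so
\[
h(Y^k)=h(|Y^k|^2)+\Big(\frac k2-1\Big)\E\log|Y^k|^2+\log\frac{\pi^{k/2}}{\Gamma(k/2)}.
\]
Here $|Y^k|^2$ is a sum of $k$ independent squared Gaussians with at most two different variances. So $h(|Y^k|^2)$ is bounded below, and $\E\log|Y^k|^2=\log(kv)+o(1)$. Stirling's formula gives $\liminf_k h(Y^k)/k\ge\frac12\log(2\pi ev)$. The pair with $R_1=\E r$ and $R_c+R_1=\E s+\frac12\log(v/t^2)$ therefore lies in $\mc C(Q)$, and it attains $\Gamma_\lambda(Q)$. \hfill$\blacksquare$

\subsection{Analysis of Some Special Cases}

1) \emph{The helper problem.} Let $C_{\rm h}=\max\{R_1:(0,R_1)\in\mc C_\infty\}$. By Theorem~\ref{th:cap},
\[
C_{\rm h}=\sup\ \min\{\E r,\E s\},
\]
where the supremum is over mixtures with $\E p\le P_1$ and $\E q\le P_2$. Time sharing between separately decoded single-phase codes gives only $C_{\rm ts}=\sup\E\min\{r,s\}$. In the range $|P_1-P_2|<1$ left open in \cite{ZKLV,PZEK}, the lower bound of \cite{PZEK} is the concave envelope of
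\[
R_{\rm L}=\frac12\log\Big(1+\frac{4P_1P_2}{(P_2-P_1+1)^2+4P_1}\Big),
\]
and this envelope is at most $C_{\rm ts}$.

\begin{corollary}\label{cor:helper}
Let $|P_1-P_2|<1$, and put
\[
\tau=\frac{P_1+P_2+1}2,\qquad \alpha=\frac{P_2}\tau,\qquad \eta=\frac{P_1P_2}{\tau^2},\qquad \lambda=\frac{2P_1(1-\alpha)}{P_2-P_1+1}.
\]
If
\begin{equation}\label{eq:crit}
\tau>1\quad\text{and}\quad-(1+\lambda)\log(1-\eta)-\eta-\lambda\alpha\ge\lambda\Big(\log\tau-1+\frac1\tau\Big),
\end{equation}
then the strong-interference helper capacity is $C_{\rm h}=R_{\rm L}$. Otherwise $C_{\rm h}>C_{\rm ts}\ge R_{\rm L}$.
\end{corollary}

\textbf{Proof:} Exactly one phase has $p=P_1$, $q=P_2$ and $r=s$. It is given by $L=\sqrt{P_2}/\alpha$ and $\sigma=(1-\alpha)L$, and its rate is $R_{\rm L}$. It is stationary precisely for the stated $\lambda,\tau$ and for $K=L^2$. Condition \eqref{eq:crit} says that $\tau>1$ and that its value $\ell_*$ is at least $V_0$. In that case Section~\ref{sec:proof} gives \eqref{eq:conv} with $\ell_*$ in place of $V$, and so $C_{\rm h}\le R_{\rm L}$.

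Conversely, suppose that $C_{\rm h}=C_{\rm ts}$. We first check that $C_{\rm h}<\min\{\Cg(P_1),\Cg(P_2)\}$. Along admissible mixtures, $\E r\to\Cg(P_1)$ forces $\sigma\to0$ in probability, and then $\limsup\E s\le\frac12\log P_2<\Cg(P_1)$. Likewise, $\E s\to\Cg(P_2)$ forces $u\to1+1/P_2$ in probability, and then $\limsup\E r\le\Cg(P_1P_2/(1+P_2))<\Cg(P_2)$.

So Lemma~\ref{lem:dual} applies to $(C_{\rm h},C_{\rm h},P_1,P_2)$. By its proof, mixtures with $\E\min\{r,s\}\to C_{\rm h}$ concentrate on the maximizing phases, and have $\E r,\E s\to C_{\rm h}$. Every maximizing phase used must therefore have $r=s$. The silent phase has $s>r$, so a single active phase is used. It is the phase above, it attains $V\ge V_0$, and $\tau>1$. Hence \eqref{eq:crit} holds. \hfill$\blacksquare$

2) \emph{Equal powers.} For $P_1=P_2=P$ we have $\lambda=\alpha=2P/(2P+1)$. Condition \eqref{eq:crit} fails for all $P\le\frac12$, and numerical evaluation places its threshold at $P\approx0.833$. Where it fails, the helper should keep transmitting while the uninformed encoder is silent. The surplus $s>r$ in those slots helps the decoder identify the helper's codeword in the remaining slots, where $s<r$.

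3) \emph{A powerful informed encoder.} If $P_2>P_1+1$, the phase with $\sigma=0$ and full powers achieves $R_1=\Cg(P_1)$ with $R_c>0$. It dominates every point with $R_c=0$. So the hypothesis of Theorem~\ref{th:finite} holds for every $\lambda>0$.

\end{document}
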